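\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hh}{\mathfrak h}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\zz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\comp}{\operatorname{comp}}

\begin{document}
\title{The Evaluation Complexity of L\'evy-Driven LQ Problems\\ with Delay and Jump-Dependent Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations of the coefficients a randomized algorithm needs to compute the optimal value of a stochastic linear-quadratic (LQ) problem with state and control delays. The noise consists of a Brownian motion and the Teugels martingales of a fixed L\'evy process. The problem is uniformly convex and its coefficients are bounded in operator norm, with constants independent of the dimension $n$. The coefficients are arbitrary Borel functionals of time and of the past jumps with sizes in a set $U$ of finite L\'evy measure. If this measure is not concentrated on finitely many points of $U$, we prove that the worst-case number of evaluations for a small root mean square error $\varepsilon$ is
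\[
\varepsilon^{-\Theta(1)}\,n^{\Theta(\log\log(1/\varepsilon))}.
\]
In particular, no algorithm based on evaluations is polynomial in $n$ and $1/\varepsilon$. The lower bound already holds without delay, for constant deterministic coefficients in the state equation and a random nonnegative terminal weight. The upper bound extends to well-posed linear forward-backward equations with delays, anticipations and coefficients of the same kind, provided that the martingale integrands enter through finitely many linear functionals, whose number counts toward the dimension.
\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) control with random coefficients goes back to Bismut \cite{Bis}. The optimal control is described either by a backward stochastic Riccati equation or by a Hamiltonian system, which is a coupled forward-backward stochastic differential equation (FBSDE). The Riccati equation was solved by Tang \cite{Tang} for Brownian noise and by Zhang, Dong and Meng \cite{ZDM} in the presence of jumps; see \cite{DWXZ} for indefinite weights. For Hamiltonian systems, Yu \cite{Yu} introduced domination-monotonicity conditions that give well-posedness on any finite horizon.

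Xu, Tang and Meng \cite{XTM} extended these conditions to FBSDEs with delays and anticipations driven by the Teugels martingales of Nualart and Schoutens \cite{NS}. Following them, we call such equations FBSDELDAs. Their main application is the following problem. Let $X=(x,v)$ collect the state and the control, and let $M$ collect the Brownian motion and the Teugels martingales. Subject to
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_t&=(A_tX_t+\bar A_tX_{t-\delta})\,dt+(E_tX_t+\bar E_tX_{t-\delta})\,dM_t,\quad t\in[0,T],\\
x_0&=a,\qquad X_t=\iota_t,\quad t\in[-\delta,0),
\end{aligned}\right.
\end{equation}
minimize
\begin{equation}\label{cost}
J(v)=\frac12\E\Big\{\int_0^T\big(\langle Q_tX_t,X_t\rangle+\langle\bar Q_tX_{t-\delta},X_{t-\delta}\rangle\big)dt+\langle Gx_T,x_T\rangle\Big\}.
\end{equation}
Under positivity conditions, they express the optimal control through the solution of a linear FBSDELDA. Feedback forms for related delayed problems with deterministic coefficients and Brownian noise are given in \cite{MWZ}.

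For random coefficients, all these results describe the optimum through another stochastic equation. They do not say whether it can be computed in high dimension. One might expect that it can. Monte Carlo methods handle several classes of nonlinear backward equations, semilinear PDEs and nested expectations at a cost polynomial in the dimension and in $1/\varepsilon$ \cite{BJK,HJK,HJKN,PT}, and a uniformly convex LQ problem is merely a well-conditioned linear equation. We show that polynomial cost is nevertheless impossible, and we find the true order.

Fix the L\'evy process, with L\'evy measure $\nu$, and a set $U$ of jump sizes with $\nu(U)<\infty$. Consider the problems \eqref{state}--\eqref{cost} of dimension at most $n$ whose coefficients are Borel functionals of time and of the past jumps with sizes in $U$. We impose a fixed bound on the operator norms of the coefficients and on the initial data, and a fixed convexity constant. Let $\comp(n,\varepsilon)$ be the expected number of coefficient evaluations needed, in the worst case, to compute $\inf J$ with root mean square error $\varepsilon$. If $\nu|_U$ is not concentrated on finitely many points, Theorems \ref{upper} and \ref{lower} give constants $c,K,\varepsilon_0>0$ such that
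\begin{equation}\label{main}
\varepsilon^{-c}\,n^{c\log\log(1/\varepsilon)}\le\comp(n,\varepsilon)\le\varepsilon^{-K}\,n^{K\log\log(1/\varepsilon)},\qquad n\ge1,\quad\varepsilon\le\varepsilon_0.
\end{equation}
A suitable $U$ exists whenever $\nu$ has a nonzero non-atomic part. The hard problems have no delay, and only their terminal weight is random. The lower bound therefore also applies to the Riccati equation with jumps and to linear FBSDEs satisfying the domination-monotonicity conditions. The upper bound allows indefinite weights, needs no continuity of the coefficients, and is uniform in $\delta$. Thus delays do not change the order in \eqref{main}.

To our knowledge, \eqref{main} is the first lower bound for uniformly convex stochastic LQ problems that is superpolynomial in the dimension. The sampling lower bound of Kearns, Mansour and Ng \cite{KMN} concerns general Markov decision processes, without linear or convex structure. Wang, Wang, Li, Liu and Ji \cite{WWLLJ} show that deterministic LQ values can encode quantum computations. Their input is a circuit that may be much smaller than the state dimension, and the classical consequence rests on a complexity assumption. Our bound is unconditional and is measured against the dimension itself.

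The lower bound comes from the observation that the quadratic term of the Riccati equation can compute the Forrelation \cite{AA} of the values that follow the possible jumps. We iterate this along a tree, in the manner of the recursive Fourier sampling of Bernstein and Vazirani \cite{BV}. At each vertex we use a variant of the bent-function instances and the collision argument of Girish and Servedio \cite{GS}. For the upper bound we sample the jump times first. The remaining integrals over jump sizes are estimated by squared-norm sampling, as in the quantum trajectory method \cite{DCM}, along a heavy path in the sense of \cite{ST}. This reduces the nesting depth from order $\log(1/\varepsilon)$ to order $\log\log(1/\varepsilon)$. A related logarithmic reduction underlies the analysis of Newton's method in \cite{EKL}.

We give no upper bound for coefficients that depend on the Brownian path or on infinitely many jumps. Some restriction is necessary: for merely measurable dependence on the Brownian path, no finite number of evaluations suffices (Proposition \ref{infinite}). We do not decide the complexity of purely Brownian problems with regular coefficients.

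Section 2 fixes the model of computation and proves two lemmas. Section 3 gives the algorithm for linear FBSDELDAs. Section 4 applies it to the LQ problem and proves the lower bounds.

\section{Notations and Preliminaries}

We write $|\cdot|$ for Euclidean norms of vectors and for \emph{operator} norms of linear maps. Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $S$ be an independent real L\'evy process with Gaussian part $\varrho W'$, $\varrho\ge0$, L\'evy measure $\nu$ and compensated jump measure $\widetilde N$. Assume that $\int_{|z|>1}e^{c|z|}\nu(dz)<\infty$ for some $c>0$. The filtration $(\mathcal F_t)$ is the augmented one generated by $W$ and $S$.

The orthonormal polynomials $\pi_0,\pi_1,\dots$ of the measure $z^2\nu(dz)+\varrho^2\delta_0(dz)$ form a basis of its $L^2$ space. The Teugels martingales \cite{NS} are
\[
H^{(i)}_t=\pi_{i-1}(0)\varrho W'_t+\int z\,\pi_{i-1}(z)\,\widetilde N((0,t],dz).
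\]
Write $M=(M^j)_j=(W,H^{(1)},H^{(2)},\dots)$, and let $\hh$ be the space of square summable sequences with the same index set. The integrals $\int e(z)\widetilde N((0,t],dz)$ identify $L^2(\nu)$ isometrically with a subspace of $\hh$. For an $\hh^r$-valued process $k$ we write $k\,dM=\sum_jk_j\,dM^j$. Integrands are always taken in their predictable versions.

Fix a Borel set $U\subset\R\setminus\{0\}$ with $\nu(U)<\infty$. We use the following notions.

\begin{itemize}
\item $\mathbb T=(0,T]\cup\{*\}$, where the extra time $*$ comes after $T$. The measure $\mathfrak m$ on $\mathbb T$ is Lebesgue measure plus a unit mass at $*$.

\item $\mathcal H^r$ is the Hilbert space of $\R^r$-valued processes $u$ on $\mathbb T$ that are predictable on $(0,T]$, with $u(*)$ being $\mathcal F_T$-measurable and $\|u\|^2=\E\int|u|^2d\mathfrak m<\infty$.

\item A \emph{coefficient} is a Borel function of $t\in\mathbb T$ and of the times and sizes of the jumps of $S$ before $t$ that lie in $U$. Its values are vectors, matrices, or linear maps $E=(E_j)_j:\R^r\to\hh^{r'}$. In the last case it is a \emph{kernel} of size $r'\times r$. Terminal data are values at $*$. Bounds on coefficients are required everywhere. For a kernel, $|E|\le L$ means
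\begin{equation}\label{l2}
\sum_j|E_j\xi|^2\le L^2|\xi|^2,\qquad\xi\in\R^r,
\end{equation}
which is the $l^2$-Lipschitz condition of \cite[Assumption 2.1]{XTM}.

\item An \emph{evaluation} returns the values of all coefficients, including the whole sequence $(E_j)_j$ of each kernel, at one time and one list of jumps chosen by the algorithm.

\item An \emph{algorithm} is a measurable, adaptive, randomized procedure. It knows the law of the noise, $U$, $T$, $\delta$, the dimensions, the initial data and the constants in the assumptions. It learns the coefficients only by evaluations. Its \emph{cost} is the expected number of evaluations, and its \emph{error} is the root mean square error. Arithmetic and sampling from known laws are not charged, as is customary in information-based complexity \cite{NW}.
\end{itemize}

Our first lemma concerns nested matrix integrals. Let $(\mathsf U,p)$ be a standard Borel probability space. A function of \emph{depth} $j$ is a square integrable vector function $\phi(\zz)$ of $\zz\in\mathsf U^j$. Consider three kinds of maps:
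\begin{align*}
\text{local:}\quad&\phi\mapsto A(\zz)\phi(\zz),&&|A(\zz)|\le1;\\
\text{push:}\quad&\phi\mapsto B(\zz,z)\phi(\zz),&&\textstyle\int B^\top B(\zz,z)\,p(dz)\le\Id;\\
\text{pop:}\quad&\phi\mapsto\textstyle\int A(\zz,z)\phi(\zz,z)\,p(dz),&&\textstyle\int AA^\top(\zz,z)\,p(dz)\le\Id.
\end{align*}
A push raises the depth by one and a pop lowers it by one. A push or pop is \emph{plain} if its matrix is the identity. All other maps are \emph{unknown}: one query at $\zz$ reveals $A(\zz)$, $B(\zz,\cdot)$ or $A(\zz,\cdot)$, respectively.

A \emph{program} is a finite composition of such maps that starts and ends at the same depth and never goes below it. Pushes and pops are then matched like parentheses. A \emph{block} consists of a push, its matching pop and the program between them, which is its \emph{interior}. If the interior is multiplication by a matrix $R'$ with $|R'|\le1$, then the block is multiplication by $\int AR'B\,dp$. This has norm at most one, since $\int|A^\top a||Bb|\,dp\le|a||b|$. By induction, every program is multiplication by a matrix $R(\zz)$ with $|R(\zz)|\le1$.

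\begin{lem}\label{program}
Suppose that a program has at most $N\ge1$ unknown maps, and that all its matrices have at most $D$ rows and columns. For each $\zz$, one can generate a random matrix $\widetilde R$ with
\begin{equation}\label{unbiased}
\E\widetilde R=R(\zz),\qquad\E|\widetilde R-R(\zz)|^2\le N^{-2},
\end{equation}
using at most $(8D^4N^3)^{1+\log_2N}$ queries.
\end{lem}

\begin{proof}
Keep $N$ fixed. We show by induction on $j$ that $(8D^4N^3)^j$ queries suffice when, in addition, there are fewer than $2^j$ unknown maps. A program with no unknown map is the identity. This settles $j=0$ and allows us to delete all blocks with no unknown map.

For $j\ge1$, call a block \emph{heavy} if it contains at least $2^{j-1}$ unknown maps, and \emph{light} otherwise. Two heavy blocks cannot be disjoint, so they form a nested chain. Let $R_0=R$, and let $R_1,\dots,R_I$ be the matrices of their interiors, from the outside in. Then
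\[
R_i(\zz')=U_i(\zz')\Big[\int A_i(\zz',z)R_{i+1}(\zz',z)B_i(\zz',z)\,p(dz)\Big]V_i(\zz')\quad(i<I),\qquad R_I=U_I,
\]
where $U_i,V_i$ are products of local maps and light blocks.

We estimate $\langle a_0,R(\zz)b_0\rangle$ for unit vectors $a_0,b_0$. Put $\zz_0=\zz$. Given $(a_i,b_i,\zz_i)$ with $i<I$, form $\widetilde U_i,\widetilde V_i$ at $\zz_i$ by querying the local maps and replacing the light blocks by independent estimates from the induction hypothesis. Put
\[
\alpha(z)=A_i(\zz_i,z)^\top\widetilde U_i^\top a_i,\qquad c^2=\int|\alpha|^2dp\le|\widetilde U_i|^2|a_i|^2.
\]
If $c=0$, stop and output zero. Otherwise draw $z$ with density $w=|\alpha|^2/c^2$ with respect to $p$, and set
\[
\zz_{i+1}=(\zz_i,z),\qquad a_{i+1}=\frac{\alpha(z)}{\sqrt{w(z)}},\qquad b_{i+1}=\frac{B_i(\zz_i,z)\widetilde V_ib_i}{\sqrt{w(z)}}.
\]
At the last step, form $\widetilde U_I$ in the same way and output $\langle a_I,\widetilde U_Ib_I\rangle$.

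Averaging first over $z$ and then over $\widetilde U_i,\widetilde V_i$ shows that $\langle a_i,R_i(\zz_i)b_i\rangle$ is a martingale. Hence the output is unbiased. Moreover $|a_{i+1}|=c$, and the mean of $|b_{i+1}|^2$ over $z$ is at most $|\widetilde V_i|^2|b_i|^2$. By \eqref{unbiased}, the squared norm of each estimated light block has mean at most $(1+1/N)^2$. Therefore, if $N_i$ light blocks are used at step $i$,
\[
\E\big[|a_{i+1}|^2|b_{i+1}|^2\,\big|\,a_i,b_i,\zz_i\big]\le(1+1/N)^{2N_i}|a_i|^2|b_i|^2.
\]
Since $\sum_{i\le I}N_i\le N$, the output has second moment at most $e^2<8$.

One run uses at most $N(8D^4N^3)^{j-1}$ queries. For each of the at most $D^2$ entries of $R$, average $8D^2N^2$ independent runs. This gives \eqref{unbiased}, even for the Frobenius norm, with at most $(8D^4N^3)^j$ queries. Finally take $j=1+\lfloor\log_2N\rfloor$.
\end{proof}

Our second lemma hides a sign in the leaves of a tree. Let $\mathbb K$ be the field with $q$ elements, where $q\ge2$ is a power of two, and let $\chi:\mathbb K\to\{\pm1\}$ be a nontrivial additive character. The matrix
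\[
\Phi_{i',i}=q^{-1}\chi(i_1i_2'+i_2i_1'),\qquad i,i'\in\mathbb K^2,
\]
is orthogonal. Consider the tree of height $h$ in which each inner vertex $w$ has children $wj$, $j\in\mathsf C=\{1,2\}\times\mathbb K^2$.

Give the root a uniform sign $s(\emptyset)$. Independently, give each inner vertex $w$ a uniform \emph{key} $(\kappa,\kappa')\in\mathbb K^2$ and a uniform table $\sigma_w:\mathbb K\to\{\pm1\}$. Each child $j$ of $w$ receives a \emph{label} $u\in\mathbb K$ and a sign, as follows:
\begin{equation}\label{signs}
\begin{aligned}
j=(1,i):&\quad u=i_2+\kappa i_1,&s(wj)&=\sigma_w(u)\,\chi\big(i_1(u+\kappa')\big),\\
j=(2,i):&\quad u=i_2+\kappa i_1+\kappa',\quad&s(wj)&=s(w)\,\sigma_w(u)\,\chi(i_1u).
\end{aligned}
\end{equation}
Define the unit vectors $e_w=q^{-1}\big(s(w(1,i))\big)_i$ and $e'_w=q^{-1}\big(s(w(2,i))\big)_i$.

\begin{lem}\label{tree}
(i) For every inner vertex $w$, we have $e'_w=s(w)\Phi e_w$.

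(ii) Any adaptive randomized procedure that reads signs of leaves and guesses $s(\emptyset)$ with probability at least $3/4$ reads at least $\frac12(\sqrt q/3)^h$ leaves on average. Here the probability and the average include the random signs.
\end{lem}

\begin{proof}
(i) Substituting $i_2=u+\kappa i_1$ gives
\[
q(\Phi e_w)_{i'}=\sum_u\sigma_w(u)\chi(ui_1')\cdot\frac1q\sum_{i_1}\chi\big(i_1(u+\kappa'+i_2'+\kappa i_1')\big).
\]
The inner average is one if $u$ is the label of $(2,i')$, and zero otherwise. Now compare with \eqref{signs}.

(ii) Take a procedure that reads signs at depth $l+1$, without repetitions. We simulate it by one that reads signs at depth $l$ and makes at most $3/\sqrt q$ times as many reads on average.

The simulator draws the keys at depth $l$ itself. A \emph{collision at $w$} occurs when a requested child of $w$ has the same label as a child of $w$ requested earlier. Before the first collision at $w$, requests for its children are answered by fresh uniform signs. At the first collision the simulator reads $s(w)$. It then defines $\sigma_w$ on the labels already used so that \eqref{signs} agrees with its answers, fills the rest of the table uniformly, and uses \eqref{signs} from then on. Given $s(w)$ and the key, a fresh uniform answer at a new label is the same as a fresh uniform table entry. So the transcript and the signs up to depth $l$ have the correct joint law.

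Fix $w$ at depth $l$, and let $N_w$ be the number of requests for its children. Consider also the modified run in which all these requests receive fresh signs. It is independent of the key of $w$, and it can be coupled with the simulation up to the first collision at $w$. Let $p_i$ be the probability that the modified run makes at least $i$ such requests. Two distinct children have equal labels with probability at most $1/q$ over the key. Hence, for $i\le\sqrt q$,
\[
\mathbb P(\text{first collision at request }i)\le p_i\frac{i-1}q,\qquad
\mathbb P(N_w\ge i)\ge p_i\Big(1-\frac{(i-1)^2}{2q}\Big)\ge\frac{p_i}2.
\]
It follows that
\[
\mathbb P(s(w)\text{ is read})\le\frac2{\sqrt q}\sum_{i\le\sqrt q}\mathbb P(N_w\ge i)+\mathbb P(N_w>\sqrt q)\le\frac3{\sqrt q}\,\E N_w.
\]
Summing over $w$ proves the claim about the simulator.

After $h$ simulations we obtain a procedure that can read only the root. If it does so with probability $r$, it succeeds with probability at most $(1+r)/2$. Thus $r\ge1/2$, and (ii) follows.
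\end{proof}

\section{Linear FBSDELDAs with jump-dependent coefficients}

In this section we consider the linear FBSDELDA
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dx_t&=(b_t\Theta_t+\psi_t)\,dt+g_t\Theta_t\,dM_t,&x_0&=a,\\
dy_t&=(f_t\Theta_t+\varphi_t)\,dt+k_t\,dM_t,&y_T&=Gx_T+\eta,\\
\theta_t&=(x_t,y_t,F_t^*k_t),&\Theta_t&=\big(\theta_t,\theta_{t-\delta},\E[\theta_{t+\delta}|\mathcal F_t]\big),
\end{aligned}\right.
\end{equation}
where $x,y$ take values in $\R^n$, $k$ takes values in $\hh^n$, and $\theta=0$ outside $[0,T]$. Here $g$ is a kernel and $F$ is a kernel of size $n\times r$. Thus $k$ enters the coefficients through $r$ linear functionals. If there are only finitely many Teugels martingales, one may take $F^*k=k$.

\begin{ass}\label{wp}
(i) $b,g,f,F,G,\psi,\varphi,\eta$ are coefficients bounded by $L\ge1$, and $|a|\le1$.

(ii) Set $a=0$, replace $\psi,\varphi,\eta$ by arbitrary square integrable data, and add an arbitrary square integrable term $\beta\,dM$ to the forward equation. Then there is a unique square integrable solution, and
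\[
\E\Big[|x_T|^2+\int_0^T(|x|^2+|y|^2+|k|^2)dt\Big]\le L^2\,\E\Big[|\eta|^2+\int_0^T(|\psi|^2+|\beta|^2+|\varphi|^2)dt\Big].
\]
\end{ass}

Condition (ii) is the form of well-posedness that \cite[Theorem 3.1]{XTM} derives from domination and monotonicity. We need only this conclusion.

\begin{thm}\label{linear}
Under Assumption \ref{wp}, for every unit vector $e\in\R^n$ and $0<\varepsilon\le1/16$, the number $\langle e,y_0\rangle$ can be computed with error at most $\varepsilon$ and cost at most
\[
\varepsilon^{-K}(n+r)^{K\log\log(1/\varepsilon)},
\]
where $K$ depends only on $T$, $L$ and $\nu(U)$.
\end{thm}

We prepare the proof with three lemmas. The constant $K$ may change from line to line. The \emph{elementary operators} between the spaces $\mathcal H^r$ are multiplication by a matrix coefficient, the operators
\[
(\cI u)_t=\int_0^{t\wedge T}u_s\,ds,\qquad(\cS u)_t=\one_{\{\delta<t\le T\}}u_{t-\delta},\qquad(\cJ_Eu)_t=\int_0^{t\wedge T}E_su_s\,dM_s,
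\]
where $E$ is a kernel, and their adjoints. The adjoints of the last three vanish at $*$. For $t\le T$ they are
\begin{equation}\label{adjoints}
(\cI^*u)_t=\E\Big[\int_{s>t}u_s\,\mathfrak m(ds)\Big|\mathcal F_t\Big],\qquad
(\cS^*u)_t=\one_{\{t+\delta\le T\}}\E[u_{t+\delta}|\mathcal F_t],\qquad
(\cJ_E^*u)_t=E_t^*k_t,
\end{equation}
where $k$ is the integrand in the martingale representation of $\int u\,d\mathfrak m$. The last formula follows from the martingale property and It\^o's isometry. A \emph{word} of length $\ell$ is a product of $\ell$ elementary operators.

The first lemma is an application of the classical chaos isomorphism. It replaces the noise that the coefficients do not observe by finitely many extra jumps.

\begin{lem}\label{poisson}
Put $\Lambda=\nu(U)+1$. There is a model whose only noise is a Poisson random measure on $(0,T]\times\mathsf U$ with intensity $\Lambda\,dt\,p(dz)$, where $U\subset\mathsf U$, $\Lambda p|_U=\nu|_U$ and $L^2(p)\cong\hh$, with the following property. There are unitary maps from the spaces $\mathcal H^r$ onto their counterparts in this model that fix bounded vector coefficients and intertwine all elementary operators.
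\end{lem}

\begin{proof}
Write $\hh=L^2(U,\nu)\oplus\hh_0$. Since $d\ge1$, $\hh_0\ne0$. Choose a finite or countable set $U_0$ with a probability measure $\nu_0$ such that $L^2(\nu_0)\cong\hh_0$. Put $\mathsf U=U\sqcup U_0$ and $\Lambda p=\nu|_U+\nu_0$. In the new model the coefficients ignore the points with marks in $U_0$.

In each model, $L^2(\mathcal F_T)$ is the tensor product of the $L^2$ space of the jumps in $U$ and the $L^2$ space of the independent remaining noise. By the chaos decomposition \cite{Ito}, both second factors are the symmetric Fock space over $L^2(0,T;\hh_0)$. Let $\mathcal U$ be the identity on the first factor, tensored with this identification.

The map $\mathcal U$ fixes constants. It commutes with conditional expectations and with multiplication by bounded coefficients. It also intertwines integrals of elementary predictable integrands. For directions in $L^2(U,\nu)$ this is immediate. For directions in $\hh_0$, it holds because a multiple integral supported before $s$, multiplied by an increment after $s$, is the multiple integral of the product kernel. By It\^o's isometry, $\mathcal U$ intertwines all stochastic integrals. Applying it at each time proves the lemma for $\cI,\cS,\cJ_E$ and multiplications, and hence for their adjoints.
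\end{proof}

\begin{lem}\label{word}
Let $\mathcal W$ be a word of length $\ell$ and let $u,u'$ be vector coefficients. Suppose that all coefficients involved are bounded by $L$ and have at most $D$ rows and columns. Then $\langle u',\mathcal Wu\rangle$ has an unbiased estimator with second moment at most $K^{\ell+1}$ and cost at most
\[
K^{\ell+1}\big(8D^4(\ell+2)^3\big)^{1+\log_2(\ell+2)},
\]
where $K$ depends only on $T$, $L$ and $\nu(U)$.
\end{lem}

\begin{proof}
We work in the model of Lemma \ref{poisson}. A kernel is now a matrix function $E_t(z)$ with $\int E_t^\top E_t\,dp\le L^2\Id$. We have
\[
\cJ_E=\Lambda^{-1/2}\cJ_E^\circ-\Lambda^{1/2}\,\cI E^\circ,\qquad
(\cJ_E^\circ u)_t=\sum_{\text{jumps }(s,z),\ s<t}E_s(z)u_s,\qquad E_t^\circ=\int E_t\,dp,
\]
and $|E^\circ|\le L$. So $\mathcal W$ is a sum of at most $2^\ell$ products, with scalar factors at most $K^\ell$, in which $\cJ^\circ$ replaces $\cJ$. Each product has at most $2\ell$ factors, of which at most $\ell$ involve a coefficient. It suffices to treat one product, still denoted by $\mathcal W$.

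\textbf{Step 1: separating times from marks.} For $t\in\mathbb T$ and a finite set $\tau$ of jump times before $t$, let $u_{t,\tau}$ be the value of a process $u$ as a function of the marks, listed in time order. It is a function of depth $|\tau|$. Write $\tau_{<s}$ and $\tau_{(t,s)}$ for the points of $\tau$ in the indicated ranges.

Let $\Pi$ and $\Pi^*$ stand for as many plain pushes or pops as are needed to match depths. Let $\Pi_E$ be the push with matrix $E$, taken at the time of the added mark, and let $\Pi_E^*$ be the corresponding pop with matrix $E^\top$. Draw $s$ from $\mathfrak m/(T+1)$ and an independent Poisson set $\tau'\subset(0,T]$ of rate $\Lambda$. With $\mathsf E$ the expectation over $(s,\tau')$,
\begin{equation}\label{table}
\begin{aligned}
(Au)_{t,\tau}&=A_{t,\tau}\,u_{t,\tau},\\
(\cI u)_{t,\tau}&=(T+1)\,\mathsf E\big[\one_{\{s<t\}}\Pi\,u_{s,\tau_{<s}}\big],\\
(\cS u)_{t,\tau}&=\one_{\{\delta<t\le T\}}\Pi\,u_{t-\delta,\tau_{<t-\delta}},\\
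(\cJ_E^\circ u)_{t,\tau}&=\textstyle\sum_{t'\in\tau}\Pi\,\Pi_E\,u_{t',\tau_{<t'}},\\
(\cI^*u)_{t,\tau}&=(T+1)\,\mathsf E\big[\one_{\{s>t\}}\Pi^*u_{s,\,\tau\cup\tau'_{(t,s)}}\big],\\
(\cS^*u)_{t,\tau}&=\one_{\{t\le T-\delta\}}\mathsf E\big[\Pi^*u_{t+\delta,\,\tau\cup\tau'_{(t,t+\delta)}}\big],\\
(\cJ_E^{\circ*}u)_{t,\tau}&=\Lambda(T+1)\,\mathsf E\big[\one_{\{s>t\}}\Pi_E^*\,\Pi^*u_{s,\,\tau\cup\{t\}\cup\tau'_{(t,s)}}\big].
\end{aligned}
\end{equation}
The fifth and sixth formulas use the independence of increments. The last is the Mecke formula \cite[Theorem 4.1]{LP}: the expectation of a sum over Poisson points equals the integral, against the intensity, of the expectation with that point added. The right sides preserve the class of processes for which $\|u_{t,\tau}\|_{L^2}$ grows at most exponentially in $|\tau|$. On this class they converge absolutely and give versions of the operators, so they may be composed. Similarly,
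\begin{equation}\label{pairing}
\langle u',\mathcal Wu\rangle=(T+1)\,\mathsf E\big[\Pi^*(u'^\top\mathcal Wu)_{s,\tau'_{<s}}\big].
\end{equation}

\textbf{Step 2: counting programs.} Draw independent pairs $(s_i,\tau'_i)$, $0\le i\le2\ell$. Use one in \eqref{pairing} and one for each factor of $\mathcal W$, and expand by \eqref{table} from left to right. At the end, write $u_{t,\tau}$ as a local map applied to $\Pi1$. We obtain a finite random sum with mean $\langle u',\mathcal Wu\rangle$. After dividing each coefficient by $L$, every term is a scalar of modulus at most $K^{\ell+1}$ times a program of depth zero with at most $\ell+2$ unknown maps. A query to one of these maps is one evaluation.

Only $\cJ^\circ$ creates several terms. Its choice of $t'$ is determined by the number of points that it deletes from the current set $\tau$, and this number is positive. Along any term, the total number of points deleted is at most the total number inserted, which is at most
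\[
P=2\ell+\sum_{i=0}^{2\ell}|\tau_i'|.
\]
There are $2^P$ finite sequences of positive integers with sum at most $P$. So there are at most $2^P$ terms, and
\[
\E\,4^P=16^\ell e^{3\Lambda T(2\ell+1)}\le K^{\ell+1}.
\]
Estimate each program by Lemma \ref{program} with $N=\ell+2$. Given the sampled times, each estimate is unbiased and has $L^2$ norm at most two. Both assertions follow.
\end{proof}

\begin{lem}\label{inverse}
Let $\cL,\mathcal M_1,\mathcal M_2$ be sums of at most $K_0$ words of length at most $K_0$, and let $u_1,u_2$ be vector coefficients. Suppose that all coefficients are as in Lemma \ref{word}, and that $\cL$ is invertible with $\|\cL^{-1}\|\le K_0$. For $0<\varepsilon\le1/16$, the number $\langle\mathcal M_1u_1,\cL^{-1}\mathcal M_2u_2\rangle$ can be computed with error at most $\varepsilon$ and cost at most $\varepsilon^{-K}D^{K\log\log(1/\varepsilon)}$. Here $K$ depends only on $T$, $L$, $K_0$ and $\nu(U)$.
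\end{lem}

\begin{proof}
Elementary operators have norms bounded in terms of $T$ and $L$. Choose $K_1\ge2$, depending only on $T,L,K_0$, that bounds the norms of $\cL,\cL^{-1},\mathcal M_1,\mathcal M_2$. Then
\[
\cL^{-1}=K_1^{-2}\sum_{i\ge0}\big(\Id-K_1^{-2}\cL^*\cL\big)^i\cL^*,\qquad\|\Id-K_1^{-2}\cL^*\cL\|\le1-K_1^{-4}.
\]
Keeping $K\log(1/\varepsilon)$ terms changes the required number by at most $\varepsilon/2$. The adjoint of a word is a word. So the truncated expression is a linear combination, with scalars of modulus at most one, of at most $\varepsilon^{-K}$ numbers $\langle u_1,\mathcal Wu_2\rangle$ with words of length $\ell\le K\log(1/\varepsilon)$.

By Lemma \ref{word}, averaging $\varepsilon^{-K}$ independent estimates of each makes the total sampling error at most $\varepsilon/2$. The cost bound follows from $1+\log_2(\ell+2)\le K\log\log(1/\varepsilon)$ and $(8(\ell+2)^3)^{1+\log_2(\ell+2)}\le\varepsilon^{-K}$.
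\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Put $\theta_*=(x_T,0,0)$, so that $\theta\in\mathcal H^{2n+r}$ and $\Theta=(\theta,\cS\theta,\cS^*\theta)$. Let $\zeta=-(f\Theta+\varphi)$ on $(0,T]$ and $\zeta_*=Gx_T+\eta$. By \eqref{adjoints}, equation \eqref{fbsde} is equivalent to
\[
\theta=\big(a+\cI(b\Theta+\psi)+\cJ_g\Theta,\ \cI^*\zeta,\ \cJ_F^*\zeta\big).
\]
This has the form $\theta=\mathcal K\theta+\mathcal Mu$, where $u$ collects $a,\psi,\varphi,\eta$. Coordinate embeddings and projections are constant matrices. Hence $\mathcal K$ and $\mathcal M$ are sums of a bounded number of words of bounded length.

For any $w\in\mathcal H^{2n+r}$, the equation $(\Id-\mathcal K)\theta=w$ says that $\theta'=\theta-w$ satisfies $\theta'=\mathcal K\theta'+\mathcal Kw$. This is the system in Assumption \ref{wp}(ii), with data of norm at most $K\|w\|$. So $\Id-\mathcal K$ is invertible and its inverse has norm at most $K$.

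Finally, $\langle e,y_0\rangle=\E\int\langle e,\zeta\rangle d\mathfrak m$. Substituting $\theta=(\Id-\mathcal K)^{-1}\mathcal Mu$ writes this as a sum of two numbers covered by Lemma \ref{inverse}, one with $\cL=\Id-\mathcal K$ and one with $\cL=\Id$. In both, $D$ is at most a fixed multiple of $n+r$.
\end{proof}

\section{Applications to linear quadratic problems}

We return to \eqref{state}--\eqref{cost}. The admissible controls are all square integrable predictable processes. Fix $L\ge3$ and $0<\gamma\le1$.

\begin{ass}\label{lq}
(i) The state and the control have dimensions at most $n$. The initial data are deterministic and Borel, with $|a|\le1$ and $|\iota_t|\le1$.

(ii) $A,\bar A,E,\bar E,Q,\bar Q,G$ are coefficients bounded by $L$, and $Q,\bar Q,G$ are symmetric.

(iii) For zero initial data, $2J(v)\ge\gamma\,\E\int_0^T|v_t|^2dt$ for every admissible $v$.
\end{ass}

Cross terms between state and control are contained in $Q$ and $\bar Q$, and the weights may be indefinite.

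\medskip\noindent\textbf{Problem.} Compute $J^*=\inf_vJ(v)$ with error at most $\varepsilon$.\medskip

We denote by $\comp(n,\varepsilon)$ the infimum of the worst-case costs of the algorithms that do this for all data satisfying Assumption \ref{lq}.

\subsection{The upper bound}

\begin{thm}\label{upper}
There is a constant $K$, depending only on $T,L,\gamma$ and $\nu(U)$, such that
\[
\comp(n,\varepsilon)\le\varepsilon^{-K}n^{K\log\log(1/\varepsilon)},\qquad n\ge1,\quad0<\varepsilon\le1/16.
\]
\end{thm}

\begin{proof}
We write the Hamiltonian system as an operator equation, without solving it for the control. Put $X_*=(x_T,v_*)$, where $v_*$ is a dummy variable, and set $Q_*=\operatorname{diag}(G,\Id)$ and $\bar Q_*=0$. This adds $\frac12\E|v_*|^2$ to the cost and does not change its infimum. Let $\iota^\delta_t=\iota_{t-\delta}$ for $t\in(0,T]$ with $t<\delta$, and $\iota^\delta_t=0$ otherwise. The delayed process is $\cS X+\iota^\delta$. The problem is to minimize
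\[
\tfrac12\langle\mathcal QX,X\rangle+\langle l,X\rangle+\tfrac12\langle\bar Q\iota^\delta,\iota^\delta\rangle\quad\text{subject to}\quad\mathcal CX=c,
\]
where
\begin{align*}
\mathcal Q&=Q+\cS^*\bar Q\cS,&\mathcal CX&=x-(\cI A+\cJ_E)X-(\cI\bar A+\cJ_{\bar E})\cS X,\\
l&=\cS^*\bar Q\iota^\delta,&c&=a+(\cI\bar A+\cJ_{\bar E})\iota^\delta.
\end{align*}

Write $\mathcal C(x,0)=x-\mathcal Ax$. By \eqref{l2}, $\E|(\mathcal Ax)_t|^2\le K\int_0^{t\wedge T}\E|x_s|^2ds$ for $t\in\mathbb T$. Iteration gives $\|\mathcal A^j\|^2\le K^j/(j-1)!$, and so $\|(\Id-\mathcal A)^{-1}\|\le K$. Therefore $\mathcal C$ has a right inverse $\mathcal R$ of norm at most $K$, and $\|X\|\le K\|v\|$ on $\ker\mathcal C$. Assumption \ref{lq}(iii) then gives $\langle\mathcal QX,X\rangle\ge K^{-1}\|X\|^2$ on $\ker\mathcal C$.

It follows that
\begin{equation}\label{kkt}
\cL=\begin{pmatrix}\mathcal Q&\mathcal C^*\\\mathcal C&0\end{pmatrix}
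\end{equation}
is invertible with $\|\cL^{-1}\|\le K$. Indeed, to solve $\cL(X,\lambda)=(r_1,r_2)$, write $X=\mathcal Rr_2+X'$ with $X'\in\ker\mathcal C$. By the Lax--Milgram lemma, there is exactly one $X'$ for which $r_1-\mathcal QX$ is orthogonal to $\ker\mathcal C$. Then $\lambda=\mathcal R^*(r_1-\mathcal QX)$.

For $r=(-l,c)$, the first component of $\cL^{-1}r$ is the minimizer. It satisfies $\langle\mathcal QX,X\rangle=-\langle l,X\rangle-\langle\lambda,c\rangle$, and hence
\[
J^*=\tfrac12\langle\bar Q\iota^\delta,\iota^\delta\rangle-\tfrac12\langle r,\cL^{-1}r\rangle.
\]
Lemma \ref{inverse} applies to both terms, with $D\le3n$.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{lower}
Suppose that $\nu|_U$ is not concentrated on finitely many points. There are $c,\varepsilon_0>0$, depending only on $T$ and $\nu|_U$, such that
\[
\comp(n,\varepsilon)\ge\varepsilon^{-c}n^{c\log\log(1/\varepsilon)},\qquad n\ge1,\quad0<\varepsilon\le\varepsilon_0.
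\]
This holds already for the subclass of problems of the form
\begin{equation}\label{simple}
dx_t=(A_0x_t+Bv_t)\,dt+\sum_iE^{(i)}x_{t-}\,dH^{(i)}_t,\qquad 2J(v)=\E\Big[\int_0^T|v_t|^2dt+\langle Gx_T,x_T\rangle\Big],
\end{equation}
where $A_0,B,E^{(i)}$ are constant matrices known to the algorithm and $0\le G\le2\,\Id$.
\end{thm}

\begin{proof}
The finite measure $\nu|_U$ has a non-atomic part or infinitely many atoms. So there is $U'\subset U$ with $\rho=\nu(U')\in(0,1]$ that can be split into any finite number of sets of positive measure. Fix it. The constants below depend only on $T$ and $\rho$.

\textbf{Step 1: the problems.} Take the signed tree of Lemma \ref{tree}, with parameters $q$ and $h$. Split $U'$ into sets $U_j$, $j\in\mathsf C$, with $\nu_j=\nu(U_j)>0$. The state is $x=(\alpha,\beta,\xi)\in\R\times\R\times\R^{q^2}$, and $v\in\R^{q^2}$. Between jumps in $U'$, the components $\alpha,\beta$ are constant and $\dot\xi=v$. A jump with size in $U_j$ replaces $x$ by $Z_jx$, where
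\[
Z_jx=\sqrt{\frac\rho{2\nu_j}}\times\begin{cases}(\alpha/q,\ \xi_i,\ 0),&j=(1,i),\\(\beta/q,\ (\Phi\xi)_i,\ 0),&j=(2,i).\end{cases}
\]
Since $\Phi$ is orthogonal,
\[
\sum_j\nu_j|Z_jx|^2=\frac\rho2\big(\alpha^2+\beta^2+2|\xi|^2\big)\le|x|^2.
\]
This is the state equation in \eqref{simple}, with
\[
Bv=(0,0,v),\qquad A_0=\sum_j\nu_j(Z_j-\Id),\qquad E^{(i)}=\sum_j(Z_j-\Id)\int_{U_j}z\,\pi_{i-1}(z)\,\nu(dz).
\]
Parseval's identity gives $\sum_i|E^{(i)}x|^2=\sum_j\nu_j|(Z_j-\Id)x|^2\le4|x|^2$. The Cauchy--Schwarz inequality gives $|A_0|\le2$.

The indices of the successive jumps in $U'$ form a finite sequence $w$. If this sequence has length exactly $h$ at time $T$, put
\[
\langle Gx,x\rangle=(\alpha+s(w)\beta)^2.
\]
Otherwise put $G=0$. Take $a=(1,1,0)/\sqrt2$. Assumption \ref{lq} holds whenever $q^2+2\le n$, and one evaluation reveals at most one leaf sign.

\textbf{Step 2: the Riccati equation.} Let $r$ be the remaining time. The Bellman equation at the vertex $w$ is
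\begin{equation}\label{bellman}
\partial_rV_w(x)=\sum_j\nu_jV_{wj}(Z_jx)-\rho V_w(x)-\tfrac14|\nabla_\xi V_w(x)|^2.
\end{equation}
Put $V_w=0$ at depths greater than $h$. At depth $l\le h$ we seek a solution
\begin{equation}\label{ansatz}
V_w=a_l(\alpha^2+\beta^2)+2c_l\,s(w)\alpha\beta+2b_l\,(\alpha+s(w)\beta)\langle e_w,\xi\rangle+d_l|\xi|^2,
\end{equation}
where $a_l,b_l,c_l,d_l$ are functions of $r$ that do not depend on the signs. At depth $h$ we take $a_h=c_h=e^{-\rho r}$ and omit the last two terms. For $l<h$, Lemma \ref{tree}(i) gives $\langle e_w',\Phi\xi\rangle=s(w)\langle e_w,\xi\rangle$. Consequently
\begin{align*}
\sum_j\nu_jV_{wj}(Z_jx)&=\frac\rho2\Big[a_{l+1}\big(\alpha^2+\beta^2+2|\xi|^2\big)+2c_{l+1}(\alpha+s(w)\beta)\langle e_w,\xi\rangle\Big],\\
\tfrac14|\nabla_\xi V_w|^2&=\big|b_l(\alpha+s(w)\beta)e_w+d_l\xi\big|^2.
\end{align*}
Thus \eqref{bellman} and the terminal condition hold if
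\begin{equation}\label{odes}
\begin{aligned}
d_l'&=-\rho d_l+\rho a_{l+1}-d_l^2,&b_l'&=-(\rho+d_l)b_l+\tfrac\rho2c_{l+1},\\
a_l'&=-\rho a_l+\tfrac\rho2a_{l+1}-b_l^2,\qquad&c_l'&=-\rho c_l-b_l^2,
\end{aligned}
\end{equation}
with all four functions vanishing at $r=0$.

We show by downward induction that these functions exist on $[0,T]$ and that $0\le a_l\le1$. If $0\le a_{l+1}\le1$, the first equation has a global solution with $0\le d_l\le1$. The other three are then solved successively as linear equations, and $a_l\le1$. For the problem started at $w$ with remaining time $r$, It\^o's formula and \eqref{bellman} give
\[
2J(v)=V_w(r,x)+\E\int\big|v+\tfrac12\nabla_\xi V\big|^2dt,
\]
where $V$ in the integral is evaluated along the trajectory. This identity uses only depths at least $l$. The feedback $v=-\frac12\nabla_\xi V$ is linear with bounded gain, so it is admissible. Hence $V_w$ is twice the optimal value. In particular $a_l(r)=V_w(r,(1,0,0))\ge0$, which completes the induction. At the root we obtain
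\begin{equation}\label{value}
2J^*=a_0(T)+s(\emptyset)\,c_0(T).
\end{equation}

\textbf{Step 3: the size of $c_0(T)$.} By \eqref{odes}, no $c_l$ changes sign. Variation of constants therefore gives
\[
|c_l(r)|\ge\frac{\rho^2e^{-5T}}4\int_0^r\Big(\int_0^t|c_{l+1}(t')|\,dt'\Big)^2dt.
\]
Let $m_i$ be the minimum of $|c_{h-i}|$ on $[T(1-2^{-i}),T]$. Then
\[
m_0\ge e^{-T},\qquad m_{i+1}\ge\frac{\rho^2e^{-5T}}{12}\big(T2^{-i-1}\big)^3m_i^2.
\]
So $\log(1/m_{i+1})\le2\log(1/m_i)+K(i+1)$. Dividing by $2^{i+1}$ and summing yields a constant $K_2$, independent of $q$ and $h$, with
\begin{equation}\label{gap}
|c_0(T)|\ge\exp(-K_22^h).
\end{equation}

\textbf{Step 4: the dependence on $n$.} Let $h$ be the largest integer with $4\varepsilon\le\exp(-K_22^h)$. For small $\varepsilon$ we have $h\ge\log\log(1/\varepsilon)$. The numbers $a_0(T)$ and $c_0(T)$ do not depend on the signs. By \eqref{value}, \eqref{gap} and Chebyshev's inequality, an algorithm with error at most $\varepsilon$ determines $s(\emptyset)$ with probability at least $3/4$.

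Let $q$ be the largest power of two with $q^2+2\le n$. There is an absolute constant $n_0$ such that $\sqrt q/3\ge n^{1/5}$ for $n\ge n_0$. Lemma \ref{tree}(ii) gives
\begin{equation}\label{lbn}
\comp(n,\varepsilon)\ge\tfrac12\,n^{\frac15\log\log(1/\varepsilon)},\qquad n\ge n_0.
\end{equation}

\textbf{Step 5: the dependence on $\varepsilon$.} Take the scalar problem with $x\equiv1$, so that $J^*=\frac12\E G$. Put $N=\lfloor(1-e^{-\rho T})/(8\varepsilon)\rfloor$. Split $(0,T]$ into $N$ intervals that are equally likely to contain the first jump in $U'$. Let $G_i$ be the indicator that the $i$th interval contains it. The optimal values for $G=0$ and $G=G_i$ differ by at least $4\varepsilon$. An algorithm with error at most $\varepsilon$ therefore distinguishes them with probability at least $3/4$ in each case.

The two runs agree until $G$ is evaluated at a path where $G_i=1$. So the run with $G=0$ makes such an evaluation with probability at least $1/2$, for every $i$. These sets of paths are disjoint, and hence
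\begin{equation}\label{lbe}
\comp(n,\varepsilon)\ge N/2\ge K^{-1}\varepsilon^{-1}
\end{equation}
for all $n\ge1$ and small $\varepsilon$. For $n\ge n_0$, take the geometric mean of \eqref{lbn} and \eqref{lbe}. For $n<n_0$, the factor $n^{\log\log(1/\varepsilon)}$ is at most a fixed power of $\log(1/\varepsilon)$, and \eqref{lbe} suffices.
\end{proof}

\begin{rmk}
(i) In \eqref{simple} we have $2J^*=\langle P_0a,a\rangle$, where $P$ is the solution of the stochastic Riccati equation, given by \eqref{ansatz} for the problems of Step 1. So the lower bound applies to the computation of $P_0$.

(ii) The Hamiltonian system of \eqref{simple} is
\[
dx=(A_0x-BB^\top y)\,dt+Ex\,dM,\qquad dy=-(A_0^\top y+E^*k)\,dt+k\,dM,\qquad y_T=Gx_T,
\]
where $E$ collects the $E^{(i)}$. Its monotonicity form equals $-|B^\top y|^2$, and $G\ge0$. So it satisfies the domination-monotonicity conditions of \cite{XTM}. It is equivalent to the equation for the operator \eqref{kkt}, with $y=-\cI^*\lambda$ and $v=-B^\top y$. It therefore satisfies Assumption \ref{wp} with $r=n$ and a constant depending only on $T$. Since $2J^*=\langle a,y_0\rangle$, the order of the exponent in Theorem \ref{linear} is optimal when $L$ is large enough and $\nu|_U$ is as in Theorem \ref{lower}.

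(iii) The proof uses that \eqref{l2} bounds the jumps only in mean square. When the $\nu_j$ are equal, $|Z_j|=q$, which is of order $\sqrt n$. We make no such claim for jump matrices that are bounded pointwise, independently of $n$.
\end{rmk}

We finish by showing that the dependence of the coefficients on the noise must be restricted in some way.

\begin{prop}\label{infinite}
Suppose that $G$ in Assumption \ref{lq} may be any bounded Borel functional of the Brownian path, evaluated at paths chosen by the algorithm. Then there is $\varepsilon_1=\varepsilon_1(T)>0$ such that no algorithm of finite worst-case cost has error at most $\varepsilon_1$, even for $n=2$.
\end{prop}

\begin{proof}
Split $(0,T]$ into $N$ equal intervals. Let $w\in\{\pm1\}^N$ be the signs of the increments of $W^1$ over them. Draw $s\in\{\pm1\}$ and $c\in\{\pm1\}^N$ uniformly and independently. Given these, draw independent signs $g(w)$ with means $s\,\phi(\langle c,w\rangle/\sqrt N)$, where $\phi$ is the truncation to $[-1,1]$.

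Take $x=(\alpha,\xi)$ with $\alpha\equiv1$, $\xi_0=0$ and $d\xi=c_i\alpha\,dW^1$ on the $i$th interval. Take the cost in \eqref{simple}, with $\langle Gx,x\rangle=\alpha^2+2g(w)\alpha\xi+\xi^2$. The control has no effect on the state, so
\[
J^*=\frac{1+T}2+\sqrt{\frac{2T}\pi}\;2^{-N}\sum_wg(w)\frac{\langle c,w\rangle}{\sqrt N}.
\]
Given $(s,c)$, the last term has variance at most $T2^{-N}$. By the central limit theorem, its mean tends to $s\mu$ as $N\to\infty$, where $\mu=\sqrt{2T/\pi}\,\E[Z\phi(Z)]>0$ and $Z$ is standard normal.

Suppose that an algorithm has error at most $\varepsilon_1=\mu/4$ and cost at most $K$. Stop it after $m=\lceil10K\rceil$ evaluations. It then guesses $s$ with probability at least $3/4-1/10-o(1)$.

Fix its internal randomness. Each evaluation reveals one sign, so there are at most $2^m$ transcripts. For a given transcript, change the sign of $s$ and of all entries of $c$ that the transcript does not read. This preserves the uniform law of $c$. Since $\phi$ is odd and $1$-Lipschitz, it changes the mean of each $g(w)$ by at most $2m/\sqrt N$. So the probabilities of the transcript under $s=1$ and $s=-1$ differ by at most $m^2/\sqrt N$. The probability of a correct guess therefore tends to $1/2$, a contradiction.
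\end{proof}

\end{document}
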